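# Local, Parallel, or Sequential: A Trichotomy for Fact Checking with Graph Patterns

Claude

*Autonomous unpublished manuscript*

Graph fact checking rules (GFCs) predict missing facts of a knowledge graph by matching patterns under dual simulation. This article determines the data complexity of every fixed classifier built from such rules, when labels are matched by equality or by synonym classes. First, we assign each classifier a *rank* in {0, 1, 2}, read off from a pruned unfolding of its patterns. Second, we prove a trichotomy. A classifier of rank 0 is first-order definable and depends on a constant-radius neighborhood of the fact. One of rank 1 is NL-complete, and one of rank 2 is P-complete. Third, for sets of rules with at most $b$ edges each, we compute the rank in quadratic time and show that verification within $b$ hops is exact precisely at rank 0. For such sets we also separate the three cases unconditionally, by monotone circuit depth. The same trichotomy holds for unanchored dual simulation with a fixed connected pattern.

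Additional Key Words and Phrases: Fact checking, dual simulation, data complexity, knowledge graph

## 1 INTRODUCTION

Fact checking asks whether a triple $\langle v_x,r,v_y\rangle$ belongs to the missing part of a knowledge graph. Lin, Song, Wu, and Pi [12] answer it with rules whose bodies are graph patterns. They match these patterns by dual simulation, because subgraph isomorphism is too expensive.

On large graphs one wants more than polynomial time. Lin et al. bound the cost of verifying a pattern with $b$ edges by the size of a $b$-hop neighborhood, and they propose parallel fact checking as future work. Whether either is possible depends on the rule.

*Example 1.* A rule in the case study of [12] relates a TV show to a film with a common language, author, and producer. Draw it as a pattern $P_2$ in which a *show* node and a *film* node both point to three further nodes, by edges labeled `language`, `author`, and `producer`. Let $P_1$ be $P_2$ without the producer. Let $P_0$ be $P_2$ with the show relabeled as a film.

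Our results give the following:

(1) $P_0$ can be checked within one hop of the fact, although it has cycles.

(2) $P_1$ cannot be checked within any fixed number of hops, but it has a fast parallel algorithm. It is NL-complete.

(3) $P_2$ is P-complete, although it has the same shape as $P_0$.

The shape of a pattern therefore does not determine its cost. Which rules, and which classifiers built from them, can be checked locally, which in parallel, and which only sequentially?

**Contributions.** We answer this question for labels matched by equality or by synonym classes.

*A measure for patterns.* Every conjunction of anchored patterns has a rigid, possibly infinite, core tree. The growth of these trees defines the rank of a classifier (Section 3).

*A trichotomy.* Every Boolean function of finitely many GFCs is local, NL-complete, or P-complete, according to its rank (Section 4). This covers both models of [12]: rule sets and thresholded logistic regression.

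*A test for rule sets.* We classify a rule set in quadratic time and determine when $b$-hop verification is exact. We also prove depth bounds that need no complexity assumption (Section 5).

*Unanchored matching.* For the original dual simulation problem with a connected pattern, the three cases are decided by the number of independent cycles in a reduced pattern (Section 6).

**Related work.** Earlier work falls into three groups.

*Complexity of simulation.* Simulation is computable in quadratic time [8]. Simulation and arc consistency are P-hard when both structures are input [11, 17], but this does not classify individual patterns. Ma et al. [15] introduced dual simulation and noted that it lacks locality. Fan et al. [5] proved impossibility results for distributed simulation.

*Classifications.* The closest results are those of Barceló, Romero, and Zeume [1] and of Lutz and Sabellek [14]. The former decide whether a conjunctive query has an acyclic overapproximation, which corresponds to rank 0 for a single pattern. The latter prove an AC⁰/NL/P trichotomy for queries under $\mathcal{EL}$ ontologies, which are least fixpoints without inverse edges. Dual simulation is a greatest fixpoint that follows edges in both directions, and we also allow arbitrary Boolean combinations. The mirror problem, with a fixed target and a variable pattern, is the fine classification of constraint satisfaction problems [13].

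*Techniques.* Pruning dominated neighbors comes from simulation minimization [2]. The use of cores in hardness proofs follows Grohe [7]. Isolating the hardest term of an expansion is inspired by Curticapean, Dell, and Marx [4]. Our spare copies resemble those in frontier constructions [3]. The growth dichotomy for walks in a digraph is classical [18].

## 2 RULES AND CLASSIFIERS WITH GRAPH PATTERNS

**Graphs.** Graphs are directed, with one label on each node and on each edge. Loops, and parallel edges with different labels, are allowed. Patterns and knowledge graphs are finite.

An edge labeled $\ell$ from $u$ to $v$ gives two *arcs*, $u\xrightarrow{\ell}v$ and $v\xrightarrow{\ell^{-1}}u$. If $u\xrightarrow{a}v$, then $v$ is an *$a$-neighbor* of $u$. Distances are measured along arcs. Homomorphisms preserve labels and arcs.

**Matching.** A *dual simulation*, or simply a *simulation*, is a relation $R$ between the nodes of two graphs such that, for every $(p,v)\in R$,

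- $p$ and $v$ have the same label, and
- for every arc $p\xrightarrow{a}p'$ there is an arc $v\xrightarrow{a}v'$ with $(p',v')\in R$.

We write $p\preceq v$ if some simulation contains $(p,v)$. Homomorphisms are simulations, and so are unions and compositions of simulations. Hence $\preceq$ is reflexive and transitive.

**Rule model.** A GFC $P(x,y)\to r(x,y)$ has a pattern $P$ with *anchors* $u_x,u_y$ labeled $x,y$. Every pattern node is connected to an anchor. A *candidate fact* is a pair $(v_x,v_y)$ of nodes of a graph $G$, labeled $x$ and $y$. The rule *covers* it if $u_x\preceq v_x$ and $u_y\preceq v_y$.

**Classifiers.** Take $k$ rules with the same consequent, and let $z_i\in\{0,1\}$ indicate whether rule $i$ covers the fact. A *classifier* is $F=f(z_1,\dots,z_k)$ for any Boolean function $f$. It is a *rule set* if $f$ is the disjunction. The problem Check($F$) is to evaluate the fixed classifier $F$ on an input $(G,v_x,v_y)$. Completeness refers to logspace many-one reductions.

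*Remarks.* (1) The displayed definition in [12] does not repeat the condition $(p',v')\in R$. Its Verify procedure iterates to a fixpoint, as in [15], and this is the semantics we study.

(2) Lin et al. also allow a similarity predicate on labels. If it is an equivalence relation, replace each label by its class. We make no claim for arbitrary predicates.

## 3 MEASURING GFCS BY THEIR CORES

Let $T$ be the disjoint union of the patterns of $F$, and let $n$ be its number of nodes. The *type* of a node $v$ in any graph is
$$\mathrm{tp}(v)=\{p\in T: p\preceq v\}.$$
For a node $q$ of $T$ itself, we write ${\downarrow}q$ for its type.

**Lemma 3.1 [Types Far from the Root].** *Let $H$ be a possibly infinite graph with a node $\rho$ and a homomorphism $q:H-\rho\to T$. If $\mathrm{dist}(v,\rho)>n^2$, then $\mathrm{tp}(v)\subseteq{\downarrow}q(v)$.*

*Proof.* On $T$, let $\preceq_0$ be equality of labels. Let $p\preceq_{d+1}p'$ hold if the labels agree and, for all $a$, each $a$-neighbor of $p$ is $\preceq_d$ some $a$-neighbor of $p'$. These relations decrease and contain at most $n^2$ pairs. They are therefore stationary by $d=n^2$, and $\preceq_{n^2}$ is a simulation.

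By induction on $d$, if $p\preceq v$ and $\mathrm{dist}(v,\rho)>d$, then $p\preceq_d q(v)$. Take $d=n^2$. □

### 3.1 Unfoldings

Let $S$ be a possibly empty set of nodes of $T$ with a common label, say $x$. Its *unfolding* $U_S$ is the following rooted tree, in which every nonroot node $u$ has a *state* $q(u)\in T$ and carries the label of that state.

- The root is labeled $x$. It has one $a$-child of state $q'$ for each pair $(a,q')$ such that $p\xrightarrow{a}q'$ for some $p\in S$.
- A node of state $q$ has one $a$-child of state $q'$ for each arc $q\xrightarrow{a}q'$.

An $a$-child is an $a$-neighbor of its parent, so the parent is an $a^{-1}$-neighbor of the child. Away from the root, the state map is a homomorphism to $T$.

The *cone* of a node is the subtree rooted there. A node is *deep* if its depth exceeds $n^2$. The *signature* of an $a$-child $u$ is the triple $(\mathrm{tp}(\text{parent of }u),\,a,\,q(u))$. A rooted tree *maps to* $v$ if some homomorphism sends its root to $v$.

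**Lemma 3.2 [Unfoldings].**

*(1) A node $v$ labeled $x$ has $S\subseteq\mathrm{tp}(v)$ iff $U_S$ maps to $v$. For any node $v$, $q(u)\preceq v$ iff the cone of $u$ maps to $v$.*

*(2) Every nonroot node has $q(u)\in\mathrm{tp}(u)$. Every deep node has $\mathrm{tp}(u)={\downarrow}q(u)$.*

*(3) Let $c$ be an $a$-child of $u$, and let $c'$ be an $a$-neighbor of $u$. If $q(c)\in\mathrm{tp}(c')$, then $\mathrm{tp}(c)\subseteq\mathrm{tp}(c')$.*

*(4) Nodes with the same signature have the same type.*

*Proof.* (1) Given a simulation, build the homomorphism from the top down. Conversely, given a homomorphism $h$, the pairs $(q(u),h(u))$ form a simulation. For $U_S$, add the pairs $(p,h(\text{root}))$ with $p\in S$.

(2) Apply (1) to the inclusion of the cone, and then apply Lemma 3.1.

(3) By (1), the cone of $c$ maps to $c'$. The only edge leaving this cone joins $c$ to $u$. Extending the map by the identity therefore gives an endomorphism of $U_S$ that sends $c$ to $c'$.

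(4) Let $u$ and $u'$ have the same signature, and let $\iota$ be the natural isomorphism between their cones. Add to $\preceq$ all pairs $(p,\iota(w))$ with $w$ in the cone of $u$ and $p\preceq w$. The result is a simulation: witnesses inside the cone are carried over by $\iota$, and the two parents have the same type. So $\mathrm{tp}(u)\subseteq\mathrm{tp}(u')$, and the converse follows by symmetry. □

### 3.2 Cores

We prune $U_S$, using the types computed in the full tree. At each node $u$, and for each arc label $a$, do the following.

1. If the parent of $u$ is an $a$-neighbor of $u$, discard every $a$-child whose type is contained in the parent's type.
2. Among the remaining $a$-children, keep one for each inclusion-maximal type. Break ties by a fixed order on states.

The *core* $C_S$ consists of the nodes reached from the root through kept children.

**Lemma 3.3 [Rigidity of Cores].**

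*(1) Each node of $C_S$ has the same type in $C_S$ as in $U_S$. A node $v$ labeled $x$ has $S\subseteq\mathrm{tp}(v)$ iff $C_S$ maps to $v$.*

*(2) In $C_S$, if $c$ is an $a$-child of $u$ and $c'\ne c$ is an $a$-neighbor of $u$, then $q(c)\notin\mathrm{tp}(c')$.*

*(3) If $C_S$ and a rooted tree $D$ map to each other's roots, then $C_S$ embeds in $D$ with depths preserved.*

*Proof.* (1) The type of a discarded $a$-child is contained in that of an $a$-neighbor that remains. Hence $\preceq$ restricted to $C_S$ is still a simulation, and types are unchanged. In particular, $U_S$ maps to the root of its subtree $C_S$. Now use Lemma 3.2(1).

(2) Otherwise $\mathrm{tp}(c)\subseteq\mathrm{tp}(c')$ by Lemma 3.2(3). Step 1 excludes this if $c'$ is the parent of $u$, and step 2 excludes it if $c'$ is a child.

(3) Homomorphisms can only enlarge types. By (2) and induction on depth, the only endomorphism of $C_S$ fixing the root is the identity. So the map from $C_S$ to $D$ is injective, and an injective homomorphism of rooted trees preserves depth. □

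### 3.3 Rank

By Lemma 3.2(4), the signature of a node determines the signatures of its kept children, and these are pairwise distinct. Hence $C_S$ is the tree of walks from the root in a finite digraph $\mathcal A_S$. Its vertices are the root and the signatures occurring in $C_S$. Define $\mathrm{rank}(S)$ to be

- 0, if $\mathcal A_S$ is acyclic;
- 2, if some vertex has two outgoing edges inside its strongly connected component;
- 1, otherwise.

The rank is determined by the number of nodes of $C_S$ up to depth $d$. At rank 0 this number is bounded.

At rank 1 it is unbounded but polynomial in $d$. Indeed, every nontrivial component is a simple cycle, so a walk is determined by the edges it takes between components and the time it spends in each.

At rank 2, some signature $\sigma$ has two closed walks with different first edges. Their concatenations give exponentially many nodes of signature $\sigma$.

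**Rank of a classifier.** Let $X$ and $Y$ be the sets of $x$-anchors and $y$-anchors in $T$. For $S\subseteq X$, let
$$\bar S=X\cap\mathrm{tp}(\text{root of }U_S).$$
By Lemma 3.2(1), a node labeled $x$ has $S\subseteq\mathrm{tp}(v)$ iff $\bar S\subseteq\mathrm{tp}(v)$. It follows that $\bar{\bar S}=\bar S$, and we call such sets *closed*. Subsets of $Y$ are treated in the same way.

Write $f$ as a multilinear polynomial over the integers. Replace the two anchor sets of each monomial by their closures, and collect equal terms. This gives
$$F=\sum_{A,B\text{ closed}}c_{A,B}\,[A\subseteq\mathrm{tp}(v_x)]\,[B\subseteq\mathrm{tp}(v_y)].\tag{$*$}$$
A *term* is a pair $(A,B)$ with $c_{A,B}\ne0$. Its rank is the larger of $\mathrm{rank}(A)$ and $\mathrm{rank}(B)$. The rank of $F$ is the largest rank of a term, or 0 if there is none.

## 4 THE COMPLEXITY OF CHECKING FACTS

**Theorem 4.1 [Trichotomy].** *Let $F$ be a classifier, with labels matched by equality.*

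*(1) If $F$ has rank 0, it is first-order definable and is determined by a constant-radius neighborhood of $v_x$ and $v_y$.*

*(2) If $F$ has rank 1, then* Check($F$) *is NL-complete.*

*(3) If $F$ has rank 2, then* Check($F$) *is P-complete.*

*In cases (2) and (3), for every $m$ there are two inputs of size $O(m)$ and bounded degree that agree within $m$ hops of the fact and are classified differently.*

We prove the upper bounds first. A single reduction then gives all the lower bounds.

### 4.1 Upper Bounds

Simulation is computable in polynomial time, so Check($F$) is always in P. By $(*)$ and Lemma 3.3(1), $F$ is a fixed Boolean combination of tests of the form "$C_S$ maps to $v$." At rank 0 these trees are finite, which proves (1).

At rank 1, let $M_\sigma$ be the set of nodes of $G$ to which a cone of $C_S$ with signature $\sigma$ maps. We treat the root like a signature and process the components of $\mathcal A_S$ from the sinks upward.

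If $\sigma$ is on no cycle, then $v\in M_\sigma$ iff $v$ has the right label and, for every edge $\sigma\to\sigma'$, it has a neighbor in $M_{\sigma'}$ along the arc label of $\sigma'$.

For a cycle $\sigma_0,\dots,\sigma_{l-1}$, form a digraph on the pairs $(i,v)$ such that $v$ has the right label and meets the conditions for all edges that leave the cycle at $\sigma_i$. Join $(i,v)$ to $(i+1\bmod l,\,v')$ if $v'$ is a neighbor of $v$ along the arc label of the next signature. Then $v\in M_{\sigma_i}$ iff an infinite walk starts at $(i,v)$, that is, iff $(i,v)$ reaches a cycle.

This is a constant nesting of reachability tests. Since NL is closed under complement [9], Check($F$) is in NL.

### 4.2 Lower Bounds

Let $j=\mathrm{rank}(F)\in\{1,2\}$. A *derivation system* has items $0,\dots,m$, with $m\geq1$, and clauses
$$s\leftarrow s_1\wedge\dots\wedge s_j\qquad(s_1,\dots,s_j<s).$$
Item 0 is derivable, and so is the head of every clause whose body items are derivable. For $j=1$, deciding whether $m$ is derivable is reachability in an acyclic digraph, which is NL-complete. For $j=2$ it is P-complete, by monotone circuit value [6].

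Among the terms of rank $j$, choose $(A,B)$ minimal under componentwise inclusion. By symmetry, assume $\mathrm{rank}(A)=j$, and put $C=C_A$. A term $(A',B')\neq(A,B)$ is *smaller* if $A'\subseteq A$ and $B'\subseteq B$. Every smaller term has $\mathrm{rank}(A')<j$.

We will plant a derivation system in $C$ so that it controls the term $(A,B)$ and affects no other term.

**The gadget.** Choose a signature $\sigma$ of $C$ with closed walks $W_1,\dots,W_j$ whose first edges are distinct. Let $q_\sigma$ be its state. Choose a node $\gamma$ of signature $\sigma$ whose parent is deep, and let $w_i$ be the node reached from $\gamma$ by the walk $W_1W_i$.

The nodes $w_i$ have signature $\sigma$, and for $j=2$ neither lies below the other. The paths to them have length at least two and share their first edge.

To *cap* a node $u$, attach a private copy of $T$. For every arc $q(u)\xrightarrow{a}q'$, make the copy of $q'$ an $a$-neighbor of $u$. The state of a node in a copy of $T$ is its original.

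The gadget $\Gamma$ consists of the paths from $\gamma$ to the $w_i$, together with all children in $C$ of path nodes other than the $w_i$. Each child that lies off the paths is capped.

**The site.** Extend $C$ to a graph $C^+$ as follows. For every $a$-child $u$ of a deep node $u^-$, attach a private copy of $T$, and make the copy of $q(u^-)$ an $a^{-1}$-neighbor of $u$. We call this copy the *spare* of $u$. It can stand in for the parent.

**Lemma 4.2 [Avoiding Smaller Terms].** *There is a node $w$ of signature $\sigma$, with a deep parent, such that for every smaller term $(A',B')$ the core $C_{A'}$ maps to the root of $C^+$ with an image that avoids $w$.*

*Proof.* Each $C_{A'}$ maps to the root of $C$, since $A'\subseteq A$. If $j=1$, the images are finite, while infinitely many nodes have signature $\sigma$.

Let $j=2$, and call the nodes of $C$ at depth $n^2+2$ *entries*. Suppose a node $u'$ of $C_{A'}$ and an entry $e$ satisfy $q(u')\in\mathrm{tp}(e)$. Map the cone of $u'$ to $e$ from the top down, keeping the state of each node in the type of its image. Whenever the required neighbor is a parent, use the spare instead and remain inside it. This is possible because the parent $u^-$ is deep and so has type ${\downarrow}q(u^-)$.

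Under this map, a node $d$ levels below $u'$ goes either into a spare or exactly $d$ levels below $e$. Fix one such map for each pair consisting of a signature of $u'$ and an entry $e$. There are finitely many such pairs.

Now map $C_{A'}$ from its root downward. As soon as a node reaches an entry, use the fixed map on its whole cone. The cones of $C_{A'}$ have polynomial growth, so the image contains only polynomially many nodes of $C$ up to depth $d$. There are finitely many smaller terms, and exponentially many nodes of signature $\sigma$ up to depth $d$. Hence some such node with a deep parent is missed by all the images. □

**The graph.** Given a derivation system $I$, build $G_I$ in three steps.

1. Take the nodes of $C$ down to the depth of $w$, with their spares except the spare of $w$. Cap every node at that depth except $w$. Call this part the *top*.
2. Create a *port* $v_s$ of state $q_\sigma$ for each item $s$, with $v_m=w$. Cap $v_0$.
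3. For each clause $s\leftarrow s_1\wedge\dots\wedge s_j$, add a copy of $\Gamma$, identifying $\gamma$ with $v_s$ and each $w_i$ with $v_{s_i}$.

The top and the gadget are fixed, so $G_I$ is computable in logspace. Let $\rho$ be its root.

Each node $v$ has an *intended type* $\tau(v)$. For a copy of a node of $C$, it is the type of that node. For a node in a copy of $T$, it is ${\downarrow}q(v)$. This is consistent at ports, where the identified nodes all have signature $\sigma$.

**Lemma 4.3 [Correctness of the Reduction].** *Every node of $G_I$ has $\mathrm{tp}(v)\subseteq\tau(v)$. Moreover, $A\subseteq\mathrm{tp}(\rho)$ iff $m$ is derivable.*

*Proof.* (1) *Types do not grow.* The state map is a homomorphism from $G_I-\rho$ to $T$. By Lemmas 3.1 and 3.2(2), the claimed inclusion holds at distance greater than $n^2$ from $\rho$.

Every other node has the same neighbors in $G_I$ as in $C$. Take the pairs $(p,v)$ with $p\preceq v$ in $G_I$ for these nodes, and add them to the relation $\preceq$ into $C$. The result is a simulation into $C$, because the inclusion already holds at their deep neighbors. So the inclusion holds everywhere.

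(2) *Suppose $m$ is derivable.* For each derivable item other than 0, choose a clause with a derivable body. Keep the top, and keep the gadgets and ports reached from $v_m$ through the chosen clauses, with their caps. We claim that the pairs $(p,v)$ with $p\in\tau(v)$ form a simulation into this subgraph.

At a capped node or inside a copy of $T$, the witnesses lie in that copy. Any other node copies a node $u$ of $C$. For each $a$-neighbor $u'$ of $u$, it has an $a$-neighbor of intended type $\mathrm{tp}(u')$. This includes the parent, since every kept port is reached from above. Lemma 3.3(1) now supplies the witnesses. Hence $A\subseteq\mathrm{tp}(\rho)$.

(3) *Suppose $A\subseteq\mathrm{tp}(\rho)$.* Let $v$ be an uncapped copy of a node $u$ of $C$, where ports count as copies of $\gamma$. Assume that $v=\rho$ or $q(u)\preceq v$, and let $c$ be an $a$-child of $u$ in $C$. Then some $a$-neighbor $v'$ of $v$ has
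$$q(c)\in\mathrm{tp}(v')\subseteq\tau(v').$$

The $a$-neighbors of $v$ are of two kinds. Some are copies of $a$-children of $u$. The others are parents or lie in a spare. The latter occur only if the parent of $u$ is an $a$-neighbor of $u$, and their intended type is the type of that parent. For the several parents of a port, this holds because $\sigma$ records the parent's type and the arc label. By Lemma 3.3(2), $v'$ must be a copy of $c$.

Apply this step along the path from $\rho$ to $w$. It gives $q_\sigma\preceq v_m$.

Now let $q_\sigma\preceq v_s$ with $s>0$. The step along the shared first edge selects the gadget of one clause with head $s$. Continuing along the paths inside that gadget gives $q_\sigma\preceq v_{s_i}$ for every body item $s_i$. By induction on $s$, every item with $q_\sigma\preceq v_s$ is derivable. □

**Completing the proof of Theorem 4.1.** Let $H_B$ be $C_B$ cut at depth $n^2+2$, with the nodes at that depth capped. Arguments (1) and (2) apply to it without ports. They show that each of its nodes has its intended type. Take the disjoint union of $G_I$ and $H_B$, with the two roots as the candidate fact.

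Since $A$ and $B$ are closed, $X\cap\mathrm{tp}(v_x)\subseteq A$ and $Y\cap\mathrm{tp}(v_y)=B$. So every term other than $(A,B)$ and the smaller terms is false.

Every smaller term is true, whatever $I$ is. The image in Lemma 4.2 is connected and contains the root, so it avoids the entire cone of $w$ and the spares attached to that cone. The rest of $C^+$ maps into the top: send everything below a capped node into its cap, according to states.

By $(*)$ and Lemma 4.3, there is a constant $\kappa$ such that
$$F=\kappa+c_{A,B}\,[m\text{ is derivable}].$$
As $c_{A,B}\ne0$ and $F$ is Boolean, $F$ computes derivability or its negation. Both NL and P are closed under complement, so (2) and (3) follow.

For the last assertion, use the chain of clauses that derive each $s$ from $s-1$, repeating the body item if $j=2$. The graph has size $O(m)$ and bounded degree. Deleting the clause with head 1 changes the answer, and it changes nothing within $m$ hops of the fact. □

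The rank of any classifier is computable. Types of deep nodes are given by Lemma 3.2(2), and the remaining types can be read from the finite graphs $H_S$.

## 5 CLASSIFYING RULE SETS

For rule sets the rank is much easier to find. One rule *subsumes* another if each of its two anchors is $\preceq$ the corresponding anchor of the other. Deleting a subsumed rule does not change the predictions. We take the rank of a rule set after all such deletions.

**Theorem 5.1.** *Consider a set of $k$ rules with at most $b\geq 1$ edges each, with labels matched by equality.*

*(1) Its rank is computable in $O(k^2b^2)$ time.*

*(2) Matching inside the subgraph induced by the nodes within $b$ hops of the fact is correct on all inputs iff the rank is 0.*

*(3) Encode graphs on $N$ labeled nodes by one variable per possible labeled edge. For the worst node labeling, the minimum depth of a monotone circuit of fan-in two is $O(\log N)$ at rank 0, $\Theta(\log^2N)$ at rank 1, and $N^{\Omega(1)}$ at rank 2.*

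The following algorithm establishes (1).

```
Algorithm Rank
Input:  a set of GFCs.    Output: its rank.
1. compute the simulation preorder on T;
2. while one remaining rule subsumes another, delete the latter;
3. for each remaining anchor u, build the signature digraph of {u};
4. return the largest rank of these digraphs;
```

**Correctness.** After line 2, the polynomial of the rule set is
$$\sum_{J\ne\emptyset}(-1)^{|J|+1}\prod_{i\in J}z_i .$$
If $J$ gives the same closed pair as $\{i\}$, then every rule in $J$ subsumes rule $i$, so $J=\{i\}$. Thus each remaining rule gives a term with coefficient 1. Applying Lemma 3.3(3) in both directions shows that taking the closure of an anchor does not change its rank.

For any other term, each of its two cores is homomorphically equivalent to several single-anchor cores joined at their roots. By Lemma 3.3(3), it grows no faster than they do together. So line 4 returns the rank.

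**Cost.** Line 1 takes $O(k^2b^2)$ time [8, 15], and line 2 takes $O(k^2)$ time. For a single anchor, the state map extends to the root as a homomorphism. Hence $\mathrm{tp}(u)={\downarrow}q(u)$ at every depth. A signature is then determined by an arc of the pattern. Each digraph has at most $2b+1$ vertices, and it is built and classified in $O(b^2)$ time.

**Locality.** At positive rank, (2) follows from Theorem 4.1. At rank 0, it suffices to show that the core of each anchor has depth at most $b$.

Call a triple $(\theta,a,\theta')$ *essential* if $\theta'$ is maximal among the types of the $a$-neighbors of a pattern node of type $\theta$. This does not depend on the choice of that node. The parent's state is itself a neighbor of the child's state. So the pruning keeps exactly the essential triples other than the reverse $(\theta',a^{-1},\theta)$ of the triple just used.

Suppose a type repeats on a downward path of the core, and take a shortest closed segment. Its last triple is not the reverse of its first. For length one, this is because $a\ne a^{-1}$. For length two, the pruning excludes it. For greater length, it would give a shorter closed segment.

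The segment can therefore be repeated forever, contradicting rank 0. Hence the types on a path are distinct. A connected pattern has at most $b+1$ nodes, so the depth is at most $b$.

**Circuit depth.** Apply Section 4.1 to each remaining anchor. At rank 0 this uses a constant nesting of disjunctions over nodes, of depth $O(\log N)$. At rank 1 it also uses a constant number of transitive closures, each of monotone depth $O(\log^2N)$.

For the lower bounds we use two published results.

- Reachability on $m$ nodes requires monotone depth $\Omega(\log^2m)$ [10].
- The function GEN requires monotone depth $m^{\Omega(1)}$ [16]. Its inputs select clauses $s\leftarrow s_1\wedge s_2$ on $m$ items, with no order restriction. It asks whether a fixed item is derivable from another.

Both problems become derivation systems of polynomial size after taking $m$ layers of copies of the items, with fixed clauses that carry each item to the next layer. In $G_I$, let the variable of a clause control all edges of its gadget. This is a monotone projection. A rule set is monotone in the edges, so it computes derivability and not its negation. This proves (3). □

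*Example 2.* The *cycle rank* of a connected graph is $|E|-|V|+1$. Suppose no node of a connected pattern has two $a$-neighbors with the same label, for any $a$. Then only immediate reversals are pruned, and the core is the tree of nonbacktracking walks. This tree is finite at cycle rank 0, grows linearly at cycle rank 1, and grows exponentially otherwise.

In Example 1, this gives rank 1 for $P_1$ and rank 2 for $P_2$. In $P_0$ the two film nodes have the same type, so all grandchildren of the root are pruned. Its core is a star with three leaves, and its rank is 0.

## 6 UNANCHORED PATTERN MATCHING

In the original problem of [15], a connected pattern $P$ *matches* $G$ if there is a nonempty simulation from $P$ to $G$. By connectivity, such a simulation covers every node of $P$.

Call $p\in P$ *maximal* if $p\preceq p'$ implies $p'\preceq p$ for all $p'\in P$. Let $K$ be the subgraph induced by the maximal nodes, with mutually simulating nodes merged. Write $[p]$ for the class of $p$.

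**Theorem 6.1.** *Let $P$ be connected, with labels matched by equality. Then $K$ is connected. Deciding whether $P$ matches $G$ is first-order definable, NL-complete, or P-complete when the cycle rank of $K$ is 0, 1, or at least 2, respectively.*

*Proof.* (1) *Reduction to $K$.* Let $p$ be maximal, let $p\xrightarrow{a}q$, and choose a maximal $q'\succeq q$. Matching the reverse arc gives $p'\succeq p$ with $p'\xrightarrow{a}q'$. Since $p$ is maximal, $p'\preceq p$. So $p$ has an $a$-neighbor that simulates $q'$, and this neighbor is maximal.

It follows that $\{(p,[p']):p\preceq p',\ p'\text{ maximal}\}$ is a simulation from $P$ to $K$. Also, $\{([p],p):p\text{ maximal}\}$ is a simulation from $K$ to $P$. Thus $p$ and $[p]$ simulate each other, and distinct nodes of $K$ are incomparable.

As $P$ is connected, it is simulated within any single component of $K$. By maximality, that component contains every class. So $K$ is connected, and $P$ and $K$ match the same graphs.

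(2) *Upper bounds.* The nodes of $K$ are incomparable, so its core at any node is the tree of nonbacktracking walks. Apply Section 4.1 and quantify over the image of the root.

(3) *Lower bounds.* Fix a spanning tree of $K$ and $j\in\{1,2\}$ edges outside it. Given a set $D$ with binary relations $R_1,\dots,R_j$, build a graph on $V(K)\times D$ with labels inherited from $K$. Over the $i$th chosen edge, join the two fibers according to $R_i$. Over every other edge, join them by equality.

The projection to $K$ is a homomorphism, so a node of $K$ can be simulated only in its own fiber. Along the spanning tree, the simulating subsets of $D$ coincide. Hence $K$ matches iff there is a nonempty $Z\subseteq D$ in which every element has a successor and a predecessor in $Z$ under each $R_i$.

For $j=1$, let $R_1$ be an acyclic digraph with an added edge from $t$ to $s$. Such a set $Z$ exists iff $s$ reaches $t$.

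For $j=2$, take a derivation system. Let $D$ consist of its clauses and three new elements $\top,o,z$. Let $D_0=\{\top\}$, and for $s>0$ let $D_s$ be the set of clauses with head $s$. Define successors as follows.

| Element | $R_1$-successors | $R_2$-successors |
|---|---|---|
| $s\leftarrow s_1\wedge s_2$ | $D_{s_1}$ | $D_{s_2}$ |
| $\top$ | $\{o\}$ | $\{o\}$ |
| $o$ | $D_m$ | $\{z\}$ |
| $z$ | $D$ | $D\setminus\{z\}$ |

If $m$ is derivable, let $Z$ contain $\top,o,z$ and all clauses with derivable bodies. All successors exist. The element $z$ supplies all predecessors except its own $R_2$-predecessor, which is $o$.

Conversely, let $Z$ be a nonempty set with the required property. By induction on heads, any clause in $Z$ has a derivable body and forces $\top\in Z$. The element $\top$ forces its successor $o$, and $z$ forces its only $R_2$-predecessor $o$. So $o\in Z$. Then $Z$ contains a clause with head $m$, and $m$ is derivable. □

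## 7 CONCLUSION

With labels matched by equality or by synonym classes, every classifier built from GFCs is local, NL-complete, or P-complete. The case is determined by whether its core trees are finite, grow polynomially, or grow exponentially. For rule sets the test takes quadratic time and does not read the knowledge graph. A rule miner can therefore tell in advance which candidates admit exact $b$-hop verification.

Three questions remain open. The first is the classification under nontransitive label similarity. The second is whether the trichotomy extends to matching relations that track several nodes at once. The third is the complexity of computing the rank of a general classifier, which we have only shown to be decidable.
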